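# Distortion and Proportional Fairness of Clone-Independent Voting Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic voting rule turns rankings of $m$ alternatives into a distribution, and is judged against the hidden utilities behind the rankings. Ebadian, Kahng, Peters, and Shah showed that the best worst-case guarantees are $\Theta(\sqrt m)$ for utilitarian welfare with normalized utilities, and $\Theta(\log m)$ for each of Nash welfare, the core, and proportional fairness. We determine how much of this survives when the rule must be *independent of clones*. As in their work, the worst case ranges over any number of agents.

Even for a rule tuned to one value of $m$, the best unit-sum distortion rises to $\Theta(\sqrt{m\log m})$, and the three fairness measures separate: the optimum is $\Theta(\log m)$ for Nash welfare, $\Theta(\sqrt m)$ for the core, and $\Theta(m)$ for proportional fairness.

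If one rule must serve all $m$, the answer is a convergence test. For nondecreasing $\varphi\ge1$, Nash welfare distortion $O(\varphi(m))$ is attainable if and only if $\sum_m 1/(m\varphi(m))<\infty$. The same test characterizes the guarantee $O(\sqrt{m\varphi(m)})$ for the core and for unit-range distortion, and $O(\sqrt m\,\varphi(m))$ for distortion with balanced utilities.

## 1 Introduction

Suppose that agents rank $m$ alternatives, and a voting rule divides a unit of probability, or of budget, among them. Ebadian et al. (2024) found the best welfare and fairness guarantees that such a rule can offer without seeing the agents' utilities. They closed by asking whether these guarantees can be combined with the classical axioms of voting theory.

One axiom is especially pressing. Their Stable Lottery Rule spreads half of the budget uniformly. A project that everyone ranks last can therefore collect almost half of the budget by being submitted in many versions. *Independence of clones* (Tideman, 1987) forbids this: replacing an alternative by several versions, which all agents rank consecutively, must not affect the other alternatives.

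We show that the optimal guarantees cannot be strengthened to include this axiom, and we find the guarantees that replace them. Call a nondecreasing function $\varphi:\mathbb N\to[1,\infty)$ *admissible* if
$$\sum_{m\ge1}\frac1{m\,\varphi(m)}<\infty,\qquad\text{or equivalently}\qquad\sum_{j\ge0}\frac1{\varphi(2^j)}<\infty .$$
Thus the growth rate $\log m\,(\log\log m)^2$ is admissible, while $\log m$ and $\log m\log\log m$ are not.

| Objective | All rules (known) | Clone-independent, tuned to one $m$ | One clone-independent rule for all $m$ |
|---|---|---|---|
| Unit-sum distortion | $\Theta(\sqrt m)$ | $\Theta(\sqrt{m\log m})$ | $O(\sqrt m\,\varphi(m))$ if admissible |
| Balanced distortion | $\Theta(\sqrt m)$ | $\Theta(\sqrt{m\log m})$ | $O(\sqrt m\,\varphi(m))$ iff admissible |
| Unit-range distortion | $\Theta(\sqrt m)$ | $\Theta(\sqrt m)$ | $O(\sqrt{m\varphi(m)})$ iff admissible |
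| Nash welfare | $\Theta(\log m)$ | $\Theta(\log m)$ | $O(\varphi(m))$ iff admissible |
| Core | $\Theta(\log m)$ | $\Theta(\sqrt m)$ | $O(\sqrt{m\varphi(m)})$ iff admissible |
| Proportional fairness | $\Theta(\log m)$ | $\Theta(m)$ | $\Theta(m)$ |

*Table 1. Best guarantees over electorates of any size, for nondecreasing $\varphi\ge1$. A tuned rule satisfies the axiom on all profiles but is evaluated at one value of $m$. The known bounds are from Boutilier et al. (2015) and Ebadian et al. (2024). They also supply the tuned lower bounds for unit-range distortion and Nash welfare.*

For unit-sum utilities, we also show that every clone-independent rule has distortion $\Omega(\sqrt m\log m/\sqrt{\log\log m})$ for infinitely many $m$. The one gap in the table is therefore a power of $\log\log m$.

The largest losses concern fairness. Without the axiom, one rule is asymptotically optimal for Nash welfare, the core, and proportional fairness, all at the same rate. With it, the three optima are polynomially far apart. In particular, no clone-independent rule beats the worst-case proportional fairness of random dictatorship by more than a factor of two. The polynomial losses require very large electorates: with $n$ agents, one clone-independent rule achieves $2\ln(n+1)$ for all three measures.

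The lower bounds use the fact that clone independence makes a rule's decisions irrevocable. Probability given to an alternative must stay with its clones, however the election is later refined. For the upper bounds, we divide probability from the top down along the tree of clone sets.

### 1.1 Related Work

Distortion was introduced by Procaccia and Rosenschein (2006). Boutilier et al. (2015) proved the $\Omega(\sqrt m)$ bound for unit-sum utilities. The cost of strategyproofness is well studied: it raises unit-sum distortion to $\Theta(\sqrt{m\log m})$ (Bhaskar et al., 2018) and proportional fairness to $\Omega(\sqrt m)$ (Ebadian et al., 2024). To our knowledge, the only previous lower bounds for clone-independent rules in this model are those that hold for all rules.

Brandl et al. (2016) study the probabilistic form of the axiom under the name *cloning-consistency*. Elkind et al. (2012) describe the tree structure of clone sets, and Berker et al. (2025) recurse along this tree to make deterministic rules composition-consistent.

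Stable lotteries are due to Cheng et al. (2020). Versions with a general activation function appear in Charikar et al. (2025) and Cai et al. (2026). Our Lemma 3.1 is a tool that applies their type of minimax argument at each node of the clone tree. From Ebadian et al. (2024) we take the way stability is used to bound welfare, and the binary-tree profile in Lemma 3.5, which they credit to an anonymous reviewer.

## 2 Preliminaries

**Voting.** A profile $\sigma$ lists the strict rankings of a set $N$ of $n$ agents over a set $A$ of $m$ alternatives, drawn from an infinite universe. A rule $f$ maps every profile to a distribution over its alternatives. We write $\mathbb E_i$ for the average over agents, and $\mu(S)=|S|/n$.

The set $h_i(a)$ of alternatives that $i$ ranks at least as high as $a$ is a *top segment* of $i$. Her first choice is $\operatorname{top}_i$. For $B\subseteq A$, let $N_B=\{i:\operatorname{top}_i\in B\}$ and $p(B)=\mu(N_B)$. *Random dictatorship* outputs the distribution $p$. Note that
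$$\mathbb E_i[1/p(\operatorname{top}_i)]\le m.\tag{1}$$

**Utilities.** Agent $i$ has a nonnegative utility function $u_i$, not identically zero, that weakly decreases along her ranking. It extends to distributions by expectation, so
$$u_i(x)\ge x(h_i(a))\,u_i(a).\tag{2}$$
It is *unit-sum* if its values sum to $1$, and *unit-range* if its maximum is $1$. It is *balanced* if its maximum is at most $1$ and its sum is at least $1$. The last class contains the other two.

### 2.1 Distortion and Fairness

Let $\mathrm{UW}(x)=\mathbb E_i\,u_i(x)$ and $\mathrm{NW}(x)=(\prod_i u_i(x))^{1/n}$. Each quantity below is a worst case over all profiles with $m$ alternatives and all consistent utilities, where $x=f(\sigma)$.

- $D_m^{\rm sum}(f)$, $D_m^{\rm range}(f)$, and $D_m^{\rm bal}(f)$ are the suprema of $\max_y\mathrm{UW}(y)/\mathrm{UW}(x)$ over the three utility classes.
- $D_m^{\rm NW}(f)$ is the supremum of $\max_y\mathrm{NW}(y)/\mathrm{NW}(x)$.
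- $D_m^{\rm core}(f)$ is the infimum of those $\alpha\ge1$ for which no group ever $\alpha$-blocks $x$. A group $S$ *$\alpha$-blocks* $x$ if some distribution $y$ satisfies $\mu(S)u_i(y)\ge\alpha u_i(x)$ for all $i\in S$, with at least one strict inequality.
- $D_m^{\rm PF}(f)$ is the supremum of $\max_a\mathbb E_i[u_i(a)/u_i(x)]$.

On a given profile, the worst-case proportional fairness of $x$ equals
$$\max_a\ \mathbb E_i[1/x(h_i(a))],\tag{3}$$
and this also bounds its Nash welfare distortion and its core factor (Ebadian et al., 2024, Lemma 4.1 and Section 2.4).

### 2.2 Independence of Clones

A nonempty set $K\subseteq A$ is a *clone set* if every agent ranks its members consecutively. To *contract* $K$ is to delete all but one of its members. The reverse operation replaces an alternative by a clone set containing it.

**Definition 2.1.** A rule is *clone-independent* if contracting a clone set $K$ never changes the probability of an alternative outside $K$.

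The total probability of $K$ is then also unchanged. Random dictatorship is clone-independent, and mixtures preserve the property. For a clone-independent rule, $D_m^{\rm core}$ is nondecreasing in $m$, since we can add a clone with identical utilities.

Two sets *overlap* if they intersect and neither contains the other. We use the following structure theorem.

**Theorem 2.2** (Elkind et al., 2012, Section 4). *The clone sets that overlap no other clone set form a tree under inclusion, with root $A$ and the singletons as leaves. Call an internal node linear if its children can be listed so that each agent ranks them in the listed order or its reverse. The clone sets are exactly the nodes and the unions of consecutive children of linear nodes.*

This *clone tree* has fewer than $2m$ nodes. Call the first and last children of a linear node *active*, as well as all children of a nonlinear node. An inactive child $C$ has $p(C)=0$.

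After contracting $K$, the clone sets are the images of the old clone sets that contain or avoid $K$. So the new tree arises by replacing the subtree or consecutive subtrees that make up $K$ by one leaf. This gives the following.

**Observation 2.3.** *When $K$ is contracted, every node $B\not\subseteq K$ keeps its active children and each agent's ranking of them. An active child inside $K$ is represented by the new leaf, which has the same value of $p$.*

### 2.3 The Minimax Theorem

We use the minimax theorem in the following form. If a continuous function on a product of two simplices is convex in $z$ and linear in $z'$, then $\min_z$ and $\max_{z'}$ may be exchanged.

## 3 Distortion

### 3.1 Stable Lotteries on the Clone Tree

**Lemma 3.1.** *Let $g:[0,1]\to\mathbb R$ be continuous, convex, and nonincreasing. There is a clone-independent rule $f_g$ whose output $x$ satisfies*
$$\mathbb E_i\,g\big(x(h_i(a))\big)\le\int_0^1g\qquad\text{for all }a\in A.$$

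*Proof.* We assign probabilities to the nodes from the root down. For a node $B$, let $b_i(B)$ be the probability that $i$ ranks strictly above $B$, and put
$$\Phi(B)=\mathbb E_i\int_0^1g\big(b_i(B)+\lambda x(B)\big)\,d\lambda .$$
Then $\Phi(A)=\int_0^1g$ and $\Phi(\{a\})\ge\mathbb E_i\,g(x(h_i(a)))$. It suffices to ensure that $\Phi$ never increases from a node to a child.

Suppose $x(B)$ and all $b_i(B)$ are known. A distribution $z$ over the active children gives each of them probability $z(C)x(B)$, and gives the inactive children nothing. This determines potentials $\Phi_z(C)$, which are convex in $z$.

For each agent, lay out the children along $[0,1]$ in her order of preference, as intervals of lengths $z(C)$. Splitting the integral accordingly gives $\sum_Cz(C)\Phi_z(C)=\Phi(B)$. By the minimax theorem, responding to $z'$ with $z=z'$,
$$\min_z\max_{C\text{ active}}\Phi_z(C)=\max_{z'}\min_z\sum_Cz'(C)\Phi_z(C)\le\Phi(B).$$
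So the set of $z$ with $\Phi_z(C)\le\Phi(B)$ for all active $C$ is nonempty, compact, and convex. Choose its unique element of least Euclidean norm.

Now let $B$ be linear, with end children $C_1,C_2$ receiving shares $\zeta$ and $1-\zeta$. For an agent who prefers $C_1$, every inactive child sits at the point $\zeta$ of the layout, and
$$\zeta=(1-\zeta)\cdot\tfrac\zeta2+\zeta\cdot\tfrac{1+\zeta}2 .$$
This is the average of the midpoints of $C_1$ and $C_2$ with weights $1-\zeta$ and $\zeta$. By reflection, the same weights work for agents who prefer $C_2$. Jensen's inequality gives $\Phi(C)\le(1-\zeta)\Phi(C_1)+\zeta\Phi(C_2)\le\Phi(B)$ for every inactive $C$.

Finally, the choice of $z$ depends only on $x(B)$, the values $b_i(B)$, and the rankings of the active children. By Observation 2.3 and induction from the root, contracting $K$ changes neither $x(B)$ nor $b_i(B)$ for any node $B\not\subseteq K$. This includes all leaves outside $K$. ∎

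### 3.2 The Multiscale Rule

The Stable Lottery Rule uses committees of size $\sqrt m$ and the uniform distribution. Cloning changes both. We instead hedge over all committee sizes $2^\ell$, and use a Nash welfare guarantee in place of the uniform distribution.

**Definition 3.2** (Multiscale Rule). Given nonnegative weights $w_0,w_1,\dots$ with sum at most $1$, let
$$\gamma(s)=\sum_{\ell\ge0}\frac{w_\ell2^\ell}{(1+2^\ell s)^2}\quad(s>0),\qquad g(s)=\gamma(s+1/n).$$
The rule outputs $\frac12f_g(\sigma)+\frac12p$.

Cloning does not change $n$, so this rule is clone-independent.

**Theorem 3.3.** *Suppose $\underline w=\min\{w_\ell:2^\ell\le m\}>0$. For every $\ell$ with $w_\ell>0$, the Multiscale Rule satisfies*
$$D_m^{\rm NW}\le\frac{54}{\underline w},\qquad D_m^{\rm range}\le2^\ell+\frac{18m}{w_\ell2^\ell},\qquad D_m^{\rm bal}\le2^\ell+\frac{486m}{\underline w\,w_\ell2^\ell}.$$

*Proof.* Let $x$ be the output. Since $\int_0^1g\le1$ and $p(h_i(a))\ge1/n$, Lemma 3.1 gives $\mathbb E_i\,\gamma(2x(h_i(a)))\le1$. If $t\le2^{-\ell}$, then $\gamma(2t)\ge w_\ell2^\ell/9$. Hence, for every $a$,
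$$\mu\{i:x(h_i(a))\le2^{-\ell}\}\le\frac9{w_\ell2^\ell},\qquad\mathbb E_i\min\Big\{m,\frac1{x(h_i(a))}\Big\}\le\frac{18}{\underline w}.\tag{4}$$
For the second inequality, use for each agent the largest $2^\ell$ not exceeding the minimum.

Let $\kappa_i=\max\{1,\,2/(m\,p(\operatorname{top}_i))\}$. Then $1/x(h_i(a))\le m\kappa_i$, and $\mathbb E_i\kappa_i\le3$ by (1). By (2), every distribution $y$ satisfies
$$\frac{u_i(y)}{u_i(x)}\le\kappa_i\cdot\sum_ay(a)\min\Big\{m,\frac1{x(h_i(a))}\Big\}.$$
Take geometric means over $i$, and apply the AM–GM inequality to each factor. This gives $\mathrm{NW}(y)/\mathrm{NW}(x)\le54/\underline w$.

When utilities are at most $1$, (2) and (4) give
$$\mathrm{UW}(a)\le2^\ell\,\mathrm{UW}(x)+\frac9{w_\ell2^\ell}.$$
For unit-range utilities, $\mathrm{UW}(x)\ge\frac12\sum_ap(a)^2\ge1/(2m)$. For balanced utilities, the uniform distribution has Nash welfare at least $1/m$, so $\mathrm{UW}(x)\ge\mathrm{NW}(x)\ge\underline w/(54m)$. Dividing by $\mathrm{UW}(x)$ finishes the proof. ∎

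**Corollary 3.4.**

(a) *For each $m\ge2$, some clone-independent rule has $D_m^{\rm NW}=O(\log m)$, $D_m^{\rm range}=O(\sqrt m)$, and $D_m^{\rm bal}=O(\sqrt{m\log m})$.*

(b) *For each admissible $\varphi$, one clone-independent rule has $D_m^{\rm NW}=O(\varphi(m))$, $D_m^{\rm range}=O(\sqrt{m\varphi(m)})$, and $D_m^{\rm bal}=O(\sqrt m\,\varphi(m))$ for all $m$.*

*Proof.* (a) Spread weight $1/3$ evenly over the $\ell$ with $2^\ell\le m$. Add weight $1/3$ at an $\ell$ with $2^\ell=\Theta(\sqrt m)$, and $1/3$ at one with $2^\ell=\Theta(\sqrt{m\log m})$.

(b) Replace $\varphi(m)$ by $\min\{\varphi(m),\sqrt m\}$, which is still admissible. Take $w_\ell$ proportional to $1/\varphi(2^\ell)$, so that $\underline w=\Omega(1/\varphi(m))$. Apply Theorem 3.3 with the largest $2^\ell$ not exceeding $\sqrt{m\varphi(m)}$ and $\sqrt m\,\varphi(m)$, respectively. Both are at most $m$, so $w_\ell\ge\underline w$. ∎

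### 3.3 Lower Bounds

Fix a clone-independent rule $f$. The agents are all binary strings of one sufficiently large length, and alternatives are also named by strings. We start at *depth* $0$, with the empty string as the only alternative. A *step* from depth $d$ to depth $d'>d$ replaces each string $v$ of length $d$ by a clone set.

- In a *tree step*, this set consists of $v$ and all its extensions of length at most $d'$.
- In a *star step*, it consists of $v$ and its extensions of length exactly $d'$.

Within a clone set, each agent ranks her own prefixes first, from longest to shortest, and the rest arbitrarily. At depth $d$, her first choice is therefore her prefix of length $d$.

The *cost* of a step is the probability that $f$ gives, just after the step, to strings with length in $[d,d')$. By clone independence, this equals the drop in the probability of the longest strings. Thus **the costs of successive steps sum to at most $1$.**

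After a tree step, and for $d\le\ell\le d'$, let $H_i^\ell$ be the set of prefixes of $i$ with length in $[\ell,d']$. It is a top segment of $i$.

**Lemma 3.5.** *Let $x$ be the output after a tree step from $d$ to $d'$ of cost $c$. For integers $d\le\ell_0<\ell_1\le d'$, some $\ell\in[\ell_0,\ell_1)$ satisfies*
$$2^\ell\,\mathbb E_i\,x(H_i^\ell)\le\frac{2c+2^{\ell_1-d'}}{\ell_1-\ell_0}.$$

*Proof.* Let $x_k$ be the total probability of the strings of length $k$. The left side equals $\sum_{k=\ell}^{d'}2^{\ell-k}x_k$. Sum this over $\ell\in[\ell_0,\ell_1)$. Each $x_k$ with $d\le k<d'$ gets coefficient at most $2$, and $x_{d'}$ gets at most $2^{\ell_1-d'}$. ∎

Cloning turns this fairness deficit into a welfare deficit. To *dilute level $\ell$ by $R$* is to replace each string of length $\ell$ by at least $R$ clones. Call agent $i$ *diffuse* if she spreads one unit of utility evenly over $H_i^\ell$ and its new clones. By clone independence, her utility for the new output is at most $x(H_i^\ell)/R$. We write $S_v$ for the agents with prefix $v$.

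**Theorem 3.6.** *There is an absolute constant $c_0>0$ such that $D_m^{\rm sum}(f)\ge c_0\sqrt{m\log m}$ for every clone-independent $f$ and every $m$.*

*Proof.* We may assume that $m$ is large. Let $d$ be the largest integer with $4^d\le m\log_2m$, and make a tree step from $0$ to $d$. This creates fewer than $2^{d+1}\le m/2$ alternatives. Some string $v$ of length $d$ has $x(v)\le2^{-d}$. By Lemma 3.5, some $\ell<d$ has $\mathbb E_i\,x(H_i^\ell)\le3\cdot2^{-\ell}/d$.

Dilute level $\ell$ by $m2^{-\ell-1}$, choosing the numbers of clones so that there are exactly $m$ alternatives. Let the agents in $S_v$ value only $v$, and let all others be diffuse. Then $\mathrm{UW}(v)\ge2^{-d}$, while the output has welfare at most
$$4^{-d}+\frac6{dm}=O\Big(\frac1{m\log m}\Big).$$
The ratio is $\Omega(\sqrt{m\log m})$. ∎

A rule that does well for every $m$ must pay for infinitely many steps out of one unit of probability. This leads to the converse of Corollary 3.4(b).

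**Theorem 3.7.** *Let $\varphi\ge1$ be nondecreasing. Suppose a clone-independent rule satisfies any one of*
$$D_m^{\rm NW}=O(\varphi(m)),\qquad D_m^{\rm bal}=O(\sqrt m\,\varphi(m)),\qquad D_m^{\rm range}=O\big(\sqrt{m\varphi(m)}\big).$$
*Then $\varphi$ is admissible.*

*Proof.* Fix $T$. Make tree steps to the depths $d_t=2^{t+1}$ for $t=1,\dots,T$, using agents of length $3d_T$. Let $c_t$ be the cost of step $t$, and put
$$\varepsilon_t=\frac{8c_t+4\cdot2^{-d_t/4}}{d_t}.$$
Then $\sum_td_t\varepsilon_t\le12$ and $\varepsilon_t\ge2^{-d_t}$. We claim that
$$1/\varphi(2^{3d_t})=O(\varepsilon_t),\tag{5}$$
with a constant independent of $t$ and $T$. This suffices, because
$$\sum_{3d_t\le j<6d_t}\frac1{\varphi(2^j)}\le\frac{3d_t}{\varphi(2^{3d_t})},$$
and as $T\to\infty$ these ranges cover all $j\ge12$.

Consider the profile just after step $t$, and drop the index $t$. We may assume $\varepsilon\le1$, since (5) is otherwise trivial. Lemma 3.5 gives $\ell\in[d/2,3d/4)$ with $\mathbb E_i\,x(H_i^\ell)\le2^{-\ell}\varepsilon$. Each case below uses $m\le2^{3d}$ alternatives, and so yields (5) under the corresponding hypothesis.

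**Nash welfare.** Let each agent have utility $1$ on $H_i^\ell$ and $0$ elsewhere. The uniform distribution on strings of length $\ell$ gives everyone utility $2^{-\ell}$. By AM–GM, $\mathrm{NW}(x)\le2^{-\ell}\varepsilon$. The distortion is at least $1/\varepsilon$.

For the other two cases, choose $v$ of length $\ell$ such that the average of $x(H_i^\ell)$ over $S_v$ is at most $2^{-\ell}\varepsilon$. Agents in $S_v$ have utility $1$ on $H_i^\ell$ and on any clones added to it, and $0$ elsewhere. Then $\mathrm{UW}(v)\ge2^{-\ell}$, and these agents contribute at most $4^{-\ell}\varepsilon$ to the welfare of the output.

**Balanced utilities.** Replace each string of length $\ell$ by exactly $2^\ell$ clones, and let the other agents be diffuse. They also contribute at most $4^{-\ell}\varepsilon$. There are $m\le4^\ell+2^{d+1}\le3\cdot4^\ell$ alternatives, so the distortion is at least $2^\ell/(2\varepsilon)\ge\sqrt m/(4\varepsilon)$.

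**Unit-range utilities.** Let $e$ be the least integer with $2^e>4^\ell/\varepsilon$. Then $d<e<3d$. Make a tree step to depth $e$, and let the other agents value only their first choices. They contribute at most $2^{-e}\le4^{-\ell}\varepsilon$. There are $m<2^{e+1}\le4\cdot4^\ell/\varepsilon$ alternatives, so the distortion is at least $2^\ell/(2\varepsilon)\ge\frac14\sqrt{m/\varepsilon}$. ∎

The agents in $S_v$ above value many alternatives, which is costly under unit-sum normalization. Star steps let them value only two.

**Theorem 3.8.** *Every clone-independent rule has $D_m^{\rm sum}=\Omega(\sqrt m\log m/\sqrt{\log\log m})$ for infinitely many $m$.*

*Proof.* Let $k$ be a large power of two, and let $L=k2^k$. Make star steps of length $k$ up to depth $5L$, followed by a tree step to depth $6L$.

Exactly $2^k$ star steps start in $[4L,5L)$. So one of them, say from $d$ to $d+k$, costs at most $2^{-k}$. Just after it, the top two alternatives of an average agent have total probability at most $2^{1-d-k}$. Choose $v$ of length $d$ such that this bound also holds on average over $S_v$.

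In the final profile, Lemma 3.5 gives $\ell\in[5L,6L)$ with $\mathbb E_i\,x(H_i^\ell)\le3\cdot2^{-\ell}/L$. Put $M=4^d/k\ge2^{6L+1}$, and replace each string of length $\ell$ by exactly $M2^{-\ell}$ clones. Then, for each extension $v'$ of $v$ of length $d+k$, contract all alternatives descended from $v'$ back to $v'$. This leaves $m\in[M/2,2M]$ alternatives. The agents in $S_v$ regain their earlier top two alternatives, with the same probabilities as before.

Let these agents have utility $1/2$ for each of their top two alternatives, and let all others be diffuse. Then $\mathrm{UW}(v)\ge2^{-d-1}$, while the output has welfare at most
$$2^{-2d-k}+\frac3{LM}=4\cdot2^{-2d-k}.$$
The distortion is at least $2^{d+k}/8=\sqrt M\,L/(8\sqrt k)$. Finally, $L=\Theta(\log m)$ and $k=\Theta(\log\log m)$. ∎

## 4 Proportional Fairness and the Core

### 4.1 Upper Bounds

**Proposition 4.1.** *Random dictatorship has $D_m^{\rm PF}\le m$. There is also a clone-independent rule whose proportional fairness on profiles with $n$ agents is at most $2\ln(n+1)$.*

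*Proof.* The first claim follows from (1) and (3). For the second, output $x=\frac12f_g(\sigma)+\frac12p$ with $g(s)=1/(s+1/n)$. Lemma 3.1 gives $\mathbb E_i[1/(2x(h_i(a)))]\le\ln(n+1)$. ∎

Theorem 4.6 will show that the bound $m$ is optimal up to a factor of two. So we cannot reach a good core guarantee through proportional fairness. Instead, we start from random dictatorship. Whenever many groups of similar size have split off along a path of the clone tree, we tax the agents below that point and spend the proceeds on a stable lottery for them.

A node $C$ has *scale* $j$ if $2^{-j-1}<p(C)\le2^{-j}$. For an internal node $B$, let $\nu_j(B)$ count the nodes of scale $j$ whose parent is $B$ or an ancestor of $B$. Put $s(B)=\sum_j\nu_j(B)\le2m$. A *fund* is a triple $(B,j,k)$, with integers $j,k\ge0$, such that $\nu_j(B)\ge2^k$ and no proper ancestor of $B$ satisfies this inequality. In particular, $p(B)>0$.

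**Definition 4.2** (Local Funds Rule). Fix $\omega_1\ge\omega_2\ge\dots\ge0$ with sum at most $1$. The fund $(B,j,k)$ has *rate* $r=2^k\omega_{s(B)}/4$. Starting from the distribution $p$, each fund takes $r\,p(a)$ from every $a\in B$. It redistributes the total $M=r\,p(B)$ according to $f_g$, run on the profile restricted to the agents $N_B$ and the alternatives $B$, with
$$g(t)=(2^{-j}+Mt)^{-3/2}.$$

**Lemma 4.3.** *The output $x$ is a distribution with $x\ge p/2$, and the rule is clone-independent.*

*Proof.* Fix a root-to-leaf path. Consider the nodes $C$ with $p(C)>0$ whose parent is on the path, and number them $1,2,\dots$ from the top down. Each pair $(j,k)$ has at most one fund $(B,j,k)$ on the path. Assign to this fund the nodes that occupy positions in $(2^{k-1},2^k]$ among the numbered nodes of scale $j$.

There are at least $2^{k-1}$ such nodes, each has number at most $s(B)$, and no node is assigned twice. So the rates on the path sum to at most $\frac12\sum_s\omega_s\le\frac12$. This gives $x\ge p/2$, and the funds preserve total probability.

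Now contract a clone set $K$. Funds with $B\subseteq K$ only move probability within $K$. By Observation 2.3, all other funds and their budgets are unchanged. For each of them, $K$ is either disjoint from $B$ or a clone set of the restricted profile. Clone independence of $f_g$ completes the proof. ∎

**Theorem 4.4.** *If $\omega_{2m}>0$, the Local Funds Rule has $D_m^{\rm core}=O(\omega_{2m}^{-1/2})$, with an absolute constant.*

The proof uses two standard devices: a Calderón–Zygmund stopping argument and a weighted long-path decomposition of a tree.

*Proof.* Put $F=\omega_{2m}^{-1/2}\ge1$. We prove the following.

**Claim.** *Let $y:A\to\mathbb R_{\ge0}$. If each agent in $S$ has a top segment $H_i$ with $y(H_i)\ge x(H_i)$, then $\mu(S)\le19000\,F\,y(A)$.*

Suppose that $S$ $\alpha$-blocks $x$ using $y'$. Each $u_i$ is a nonzero nonnegative combination of indicators of top segments. So the claim applies to $y=\mu(S)y'/\alpha$ and gives $\alpha\le19000F$, proving the theorem.

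To prove the claim, we may assume $y(A)\le1/2$. Write $t_i=x(H_i)>0$.

**Step 1: What the funds guarantee.** For $a\ne\operatorname{top}_i$, let $C(i,a)$ be the largest node that contains $\operatorname{top}_i$ but not $a$. Its parent $B'$ contains $a$. Say that the pair $(i,a)$ has *type* $(j,k)$ if $C(i,a)$ has scale $j$ and $2^k\le\nu_j(B')<2^{k+1}$. Since $C(i,a)\subseteq h_i(a)$, Lemma 4.3 then gives
$$x(h_i(a))>2^{-j}/4.\tag{6}$$

Fix $a$ and a type $(j,k)$ that occurs for it. There is a unique fund $(B,j,k)$ with $a\in B$, and all agents $i$ for which $(i,a)$ has this type lie in $N_B$. Its function $g$ has integral at most $2\cdot2^{j/2}/M$. By Lemma 3.1,
$$\frac1n\sum_{i\in N_B}\big(2^{-j}+x(h_i(a))\big)^{-3/2}\le\frac{2\cdot2^{j/2}}r\le8F^22^{j/2-k}.$$
Using (6) and $8\cdot5^{3/2}<90$, we get
$$\frac1n\sum_{i:\ (i,a)\text{ has type }(j,k)}x(h_i(a))^{-3/2}\le90F^22^{j/2-k}.\tag{7}$$

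**Step 2: Localizing $y$.** Call a node $X$ *dense* if $y(X)>x(X)/2$, and call the maximal dense nodes *atoms*. The atoms are disjoint, and the root is not one of them. Each atom satisfies $p(X)\le2x(X)<4y(X)$. Discard from $S$ all agents whose first choice lies in an atom. They have measure at most $4y(A)$.

Let the *weight* of a node be the total $y$-mass of the atoms among its children. Remove a heaviest root-to-leaf path, and repeat in each remaining subtree. This partitions the nodes into paths $P$ with weights $T_P$, where $\sum_PT_P\le y(A)$. By the choice of $P$, every downward path that starts at a node of $P$ has weight at most $T_P$.

If $a$ lies in an atom whose parent is on $P$, say that $a$ *belongs to* $P$, and put $T(a)=T_P$. We show that each remaining agent $i$ has a set $E_i\subseteq H_i$ of alternatives in atoms such that
$$y(E_i)\ge t_i/4,\qquad T(a)\ge t_i/4\quad\text{for all }a\in E_i.\tag{8}$$

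Note that $H_i\ne A$, since $y(A)<1$. Partition $H_i$ into the maximal nodes that it contains. The parent of each part is an interval of $i$'s ranking that meets both $H_i$ and its complement. It therefore contains the last alternative $a_i$ of $H_i$.

The parts that are not dense have total $y$-mass at most $t_i/2$. So the union $E$ of the dense parts has $y(E)\ge t_i/2$. Every dense part lies in an atom, and the parents of these atoms all lie on the path from the root to $a_i$.

Let $E^-=\{a\in E:T(a)<t_i/4\}$. If this set is nonempty, take the highest parent of an atom that meets it. The path from that node down to $a_i$ has weight at least $y(E^-)$. Its weight is also at most $T(a)$ for some $a\in E^-$. Hence $y(E^-)<t_i/4$, and $E_i=E\setminus E^-$ satisfies (8).

**Step 3: Counting agents.** Suppose $a\in E_i$ and $(i,a)$ has type $(j,k)$. Put $\theta_j=2^{-j}/T(a)$. By (6) and (8),
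$$2^{-j}/4<x(h_i(a))\le t_i\le4T(a),$$
so $\theta_j<16$. All sums over $j$ below are restricted to this range, in which $\sum_j\theta_j^{1/4}\le2/(1-2^{-1/4})<13$. Call the pair *light* if $2^k\le F\theta_j^{-3/4}$.

First consider agents with a light pair $(i,a)$, where $a$ belongs to a fixed path $P$. The atom containing $a$ does not contain $\operatorname{top}_i$. So the parent of $C(i,a)$ lies on the path from the root to the bottom of $P$.

For each type $(j,k)$, fewer than $2^{k+1}$ nodes $C(i,a)$ arise, because all of them are counted by $\nu_j$ at the lowest of their parents. Each accounts for agents of measure at most $2^{-j}$. These agents therefore have total measure at most
$$\sum_j\ \sum_{k:\,2^k\le F\theta_j^{-3/4}}2^{k+1-j}\le4FT_P\sum_j\theta_j^{1/4}\le52FT_P .$$
Summing over $P$ gives at most $52F\,y(A)$.

Now consider agents with no light pair. By (8), each of them satisfies
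$$1\le\sum_{a\in E_i}\frac{4y(a)}{t_i}\le8\sum_{a\in E_i}y(a)\sqrt{T(a)}\;x(h_i(a))^{-3/2}.$$
Sum this over these agents, group the pairs by type, and apply (7). Their measure is at most
$$720F^2\sum_ay(a)\sum_j\theta_j^{-1/2}\sum_{k:\,2^k>F\theta_j^{-3/4}}2^{-k}\ \le\ 1440F\sum_ay(a)\sum_j\theta_j^{1/4}\ \le\ 18720F\,y(A),$$
where $a$ ranges over the alternatives in atoms. Adding the three groups of agents proves the claim. ∎

**Corollary 4.5.** *For each $m$, some clone-independent rule has $D_m^{\rm core}=O(\sqrt m)$. For each admissible $\varphi$, one clone-independent rule has $D_m^{\rm core}=O(\sqrt{m\varphi(m)})$ for all $m$.*

*Proof.* For the first claim, take $\omega_s=1/(2m)$ for $s\le2m$ and $\omega_s=0$ afterwards. For the second, take $\omega_s$ proportional to $1/(s\,\varphi(\lceil s/2\rceil))$. ∎

### 4.2 Lower Bounds

Both lower bounds refine a single alternative at a time, following a group that the rule has treated poorly. The group shrinks exponentially while the number of alternatives grows only additively.

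**Theorem 4.6.** *Every clone-independent rule has $D_m^{\rm PF}\ge(m+1)/2$.*

*Proof.* Take $2^{m-1}$ agents. For $t=0,\dots,m-1$, we construct a profile with $t+1$ alternatives and a group $S_t$ of measure $2^{-t}$. The members of $S_t$ share a first choice $a_t$ of probability at most $2^{-t}$.

Start with one alternative and $S_0=N$. To continue, replace $a_t$ by two clones, each preferred by half of $S_t$. Let $a_{t+1}$ be a clone with the smaller probability, and let $S_{t+1}$ be the half that prefers it.

Let $x$ be the final output, and let $a^*=a_{m-1}$. The alternatives descended from $a_t$ after stage $t$ include $a^*$, have total probability at most $2^{-t}$, and form a top segment for each agent in $S_t$. Hence $x(h_i(a^*))\le2^{-t}$ for $i\in S_t$. By (3),
$$D_m^{\rm PF}\ge\sum_{t=0}^{m-2}2^t\mu(S_t\setminus S_{t+1})+2^{m-1}\mu(S_{m-1})=\frac{m+1}2.\qquad∎$$

**Theorem 4.7.** *Every clone-independent rule has $D_m^{\rm core}\ge\sqrt{m/45}$. If it has $D_m^{\rm core}=O(\sqrt{m\varphi(m)})$ for a nondecreasing $\varphi\ge1$, then $\varphi$ is admissible.*

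*Proof.* We maintain a group $S$ whose members share a first choice $b$ of probability $\rho\,\mu(S)$, where $0\le\rho\le1$. Initially there is one alternative, $S=N$, and $\rho=1$.

A *move* with parameter $\alpha\ge1$ splits $S$ into $q=\lceil8\alpha\rceil\le9\alpha$ equal groups $S_1,\dots,S_q$. It replaces $b$ by the clone set $\{b,b_1,\dots,b_q\}$, where the agents in $S_\ell$ rank $b_\ell$ first and $b$ second. For any finite sequence of moves, we choose $n$ in advance so that all splits are possible.

Suppose that the new output $x$ cannot be $\alpha$-blocked. At least half of the indices $\ell$ satisfy $x(b_\ell)\le2\mu(S)/q$. Give the agents in these groups utility $1$ for their top two alternatives and $0$ for the rest. Since together they cannot block using $b$,
$$\frac{\mu(S)}2\le\alpha\Big(x(b)+\frac{2\mu(S)}q\Big),\qquad\text{so}\qquad x(b)\ge\frac{\mu(S)}{4\alpha}.$$
The clone set has total probability $\rho\,\mu(S)$. Hence some $\ell$ satisfies $x(b_\ell)\le(\rho-\frac1{4\alpha})\mu(S_\ell)$, and we continue with $S_\ell$ and $b_\ell$. Each move thus adds $q$ alternatives and lowers $\rho$ by at least $1/(4\alpha)$.

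For the first claim, take any $\alpha>D_m^{\rm core}$ and make $\lfloor(m-1)/q\rfloor$ moves. Since $\rho$ stays nonnegative, this number is at most $4\alpha$. So $m\le(4\alpha+1)q\le45\alpha^2$.

For the second, choose $C\ge1$ such that $\alpha_j=C\sqrt{2^j\varphi(2^j)}>D_{2^j}^{\rm core}$ for all $j\ge1$. In phase $j=1,\dots,J$, make $\lfloor2^{j-1}/\lceil8\alpha_j\rceil\rfloor$ moves with parameter $\alpha_j$. There are at most $2^j$ alternatives throughout phase $j$. Therefore
$$1\ge\sum_{j=1}^J\Big(\frac{2^{j-1}}{9\alpha_j}-1\Big)\frac1{4\alpha_j}=\frac1{72C^2}\sum_{j=1}^J\frac1{\varphi(2^j)}-\sum_{j=1}^J\frac1{4\alpha_j}.$$
The last sum is bounded because $\alpha_j\ge2^{j/2}$. Letting $J\to\infty$ shows that $\varphi$ is admissible. ∎

## 5 Discussion

No single clone-independent rule attains any of the unrestricted rates in Table 1 for all $m$. Our lower bounds assume no other axiom. The matching rules are anonymous and neutral, and for a given admissible $\varphi$, an equal mixture of the Multiscale Rule and the Local Funds Rule attains the entire last column at once.

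Several questions remain. For unit-sum utilities, Corollary 3.4 and Theorem 3.8 leave a gap of a power of $\log\log m$, and we do not know the exact convergence test. The best proportional fairness lies between $(m+1)/2$ and $m$. We have also not studied the running time of our rules, or what can be guaranteed when alternatives are only approximate clones (Delemazure, 2026).
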